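# Five-Level Feedback Policies for ABR Flow Control under Arbitrarily Long Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A source feeding a finite buffer queue sets its rate as a memoryless step function of a delayed sample of the queue length. The cost is the mean distance of the queue length from a large target $N$. We assume Markovian traffic, a target that is a fixed fraction of the buffer, and admissible rates on both sides of the available bandwidth. For every delay $D\ge N^{4/3+\epsilon}$ we exhibit a five-level policy, with a suitably chosen feedback period of order $N$, whose cost is $O(N^{2/3})$ uniformly in $D$. Every constant rate has cost of order $N$. No controller with delay $D$, whatever its memory, improves on the order $N^{2/3}$.

**Key Words** Multilevel feedback policy, rate based ABR flow control, long delay, memoryless control.

## 1 Introduction

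In the available bit rate (ABR) service, a source adjusts its rate using reports from a bottleneck node, and these reports are old by the time they take effect. Bhatnagar, Fu and Marcus [4] model the node as a queue and optimize over *multilevel policies*. Such a policy divides the buffer into intervals and assigns a rate to each. It uses one sample of the queue length and remembers nothing else. In their experiments the advantage over the best constant rate shrinks steadily with the delay. The five-level cost in their Table 6 rises from 2.4 to 6.1, while the constant rate costs 6.4.

This raises the question whether the advantage must disappear as the delay grows. One would expect so, since a very old sample should say little about the present queue. In lost-sales inventory models, constant orders are indeed asymptotically optimal for long lead times [8], [14]; see [2] for extensions to other decision processes. The standard remedy for delay in flow control, the Smith predictor [10], stores past rates. The loss caused by lack of memory has been studied for unobservable queues in [1], [9]. Delayed feedback is also known to produce oscillations in fluid queueing models [3], [11].

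In this paper we show that the advantage need not disappear, and can be an arbitrarily large factor. We take the target $N$ proportional to the buffer size and allow a feedback period of order $N$. Five levels and three distinct rates then give a cost of $O(N^{2/3})$ for all delays beyond $N^{4/3+\epsilon}$. This is within a constant factor of the best controller with unlimited memory.

The policy occasionally empties the queue and refills it to the target, which erases the accumulated fluctuation. It cannot count the time between these operations. Instead, samples taken during one operation cause the same operation one delay later, so that the schedule is stored in the delay loop. The main work is to prove that the randomness of the queue creates and destroys operations at rates that keep them properly spaced, and that the resulting disturbances do not multiply.

Two ideas behind the construction are known. Delay loops can store pulse patterns [6], [15], and are conveniently studied by comparing successive rounds [7]. A controller without memory can also signal to later decisions through the state [13]. We know of no earlier use of these ideas to bound the cost of a queueing policy uniformly in the delay.

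Section 2 describes the model and the policy and states the main theorem. Section 3 compares the policy with constant rates and with general controllers. Section 4 lists some open problems. The proofs are in the Appendix.

## 2 The Optimization Problem

The model is that of [4]. A single server has exponential service times of rate $\mu$ and a buffer of size $B$. Its queue length is $q(t)\in\{0,\dots,B\}$. There are two input streams. The uncontrolled stream is Poisson with intensity $\lambda_{u,X(t)}$, where $X$ is an exogenous irreducible finite state Markov process. Its mean rate is $\bar\lambda_u$. The controlled stream reaches the node with intensity $\lambda_c(t)\in[\lambda_{\min},\lambda_{\max}]$. Let $\lambda_0\triangleq\mu-\bar\lambda_u$ be the available bandwidth, and let the integer $N$ be the target (written $N_0$ in [4]).

**Condition (A)** $0<\lambda_{\min}<\lambda_0<\lambda_{\max}$.

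**Assumption (B)** $\alpha B\le N\le(1-\alpha)B$ for a fixed $\alpha\in(0,1/2)$.

The traffic parameters stay fixed as $N$ grows. The cost is

$$J\triangleq\limsup_{t\to\infty}\frac1t\int_0^t E|q(s)-N|\,ds. \tag{2.1}$$

Let $D$ be the sum of the information and propagation delays. A multilevel policy consists of a feedback period $T$ and a step function $f$, and sets

$$\lambda_c(t)=f(q(nT))\qquad\text{for } nT+D\le t<(n+1)T+D. \tag{2.2}$$

In the experiments of [4] the feedback period is called $F_b$, and it ranges up to five times the target.

We now define the policy. Let

$$T_0\triangleq\max\Big\{\frac{8B}{\lambda_0-\lambda_{\min}},\ \frac{B}{\lambda_{\max}-\lambda_0}\Big\},\qquad Q\triangleq\lfloor N^{2/3}\rfloor .$$

Let $\pi$ be the stationary law of $q$ under the constant rate $\lambda_{\min}$. Let $K$ be the least integer with $\pi(q>K)\le N^{-1/3}$; we shall see that $K=O(\log N)$. For $T\in[T_0,2T_0]$ put

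$$f(y)=\begin{cases}\lambda_{\min} & \text{if } 0\le y\le K &\text{(flush)}\\ \lambda_0+N/T & \text{if } K<y\le 7N/8 &\text{(fill)}\\ \lambda_0 & \text{if } 7N/8<y<N+Q &\text{(hold)}\\ \lambda_{\min} & \text{if } y=N+Q &\text{(flush)}\\ \lambda_0 & \text{if } N+Q<y\le B &\text{(hold).}\end{cases} \tag{2.3}$$

Let us motivate this choice. Suppose that $D/T$ is not close to an integer. Each sample is then taken well inside a period of constant rate. A sample taken during a flush is near zero, so it orders another flush. A sample taken during the fill that follows finds the queue partly filled, so it orders another fill. Later samples are near $N$ and order the hold rate. The pair (flush, fill) therefore reappears in each round of the delay loop.

The choice of $K$ destroys a pair with probability about $N^{-1/3}$ per round. The single state $N+Q$ creates a flush with probability about $N^{-2/3}$ per period, and the missing fill is supplied in the next round. Pairs should thus be about $N^{1/3}$ periods apart, which is a time of order $N^{4/3}$. The fluctuation between pairs, the pairs themselves, and the errors made when they appear or disappear each contribute about $N^{2/3}$ to the cost.

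**Theorem 2.1** *Let (A) and (B) hold and let $\epsilon>0$. There are constants $C$ and $N_1$, depending only on $\alpha$, $\epsilon$ and the traffic parameters, with the following property. Suppose that $N\ge N_1$, $T\in[T_0,2T_0]$, $D\ge N^{4/3+\epsilon}$, and that the fractional part of $D/T$ lies in $[1/4,3/4]$. Then from every initial condition the policy (2.3) satisfies*

$$J\le CN^{2/3}.$$

**Remark** A suitable $T$ exists for every $D\ge N^{4/3+\epsilon}$ when $N$ is large. Indeed, as $T$ ranges over $[T_0,2T_0]$, the ratio $D/T$ covers an interval of length $D/(2T_0)\ge1$. This is the only way in which the policy depends on the delay. The proof gives the same bound if the cost is averaged over periodic observation instants, as in [4].

## 3 Performance Comparisons

Call a rate process a *controller with delay $D$* if $\lambda_c(t)$ is determined by the history of the whole system up to time $t-D$ and by independent randomization. It may have a clock and unlimited memory. The following elementary bounds show how Theorem 2.1 compares with the alternatives.

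**Proposition 3.1** *Under (A) and (B) there is $c>0$ such that, for all large $N$:*

*(i) every constant rate has $J\ge cN$;*

*(ii) every controller with delay $D\ge N^{4/3}$ has $J\ge cN^{2/3}$.*

Let $J_5$ be the infimum of the cost over five-level policies and feedback periods. Let $J_{\rm const}$ be the infimum over constant rates, and $J_{\rm all}$ the infimum over all controllers with delay $D$. Theorem 2.1 and Proposition 3.1 give the following.

**Corollary 3.1** *Under (A) and (B), for all large $N$ and all $D\ge N^{4/3+\epsilon}$,*

$$J_5\le C\,J_{\rm all}\qquad\text{and}\qquad J_5\le CN^{-1/3}J_{\rm const},$$

*where $C$ does not depend on $N$ or $D$.*

The flushes waste little bandwidth. By Markov's inequality, the policy of Theorem 2.1 leaves the buffer empty or full for only a fraction $O(N^{-1/3})$ of the time.

## 4 Conclusions and Extensions

A memoryless multilevel policy can retain a large advantage over every constant rate, however long the delay. In the range of Corollary 3.1, adding memory improves the cost by at most a constant factor. These results are asymptotic and make no prediction for the values $N_0=10$, $B=5\times10^5$ simulated in [4].

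Three questions remain open. The first is whether a cost of $o(N)$, uniformly in the delay, is possible with a feedback period that does not grow with $N$. The second is whether Assumption (B) can be removed. We use it, in particular, to ensure that one flush empties the queue from any state. The third is whether a nonincreasing $f$ can do as well. The rates computed in [4] are nearly monotone, whereas (2.3) answers an empty queue with the lowest rate.

## Appendix: Performance Analysis

We take $N$ large and, without loss of generality, $\epsilon\le1/10$. Positive constants $c,C$ may change from line to line, but do not depend on $N,B,T,D$. A probability is *negligible* if it is $O(N^{-r})$ for every $r$, uniformly in the conditioning.

Generate potential service completions by a Poisson process of rate $\mu$. Generate controlled arrivals as the points of a unit rate planar Poisson process under the graph of $\lambda_c$. Let $\mathcal F_t$ be the history up to time $t$. Let $Y(s,t)$ be the number of offered arrivals minus the number of potential completions in $(s,t]$. Let $Y^0(s,t)$ be the same quantity for $\lambda_c\equiv\lambda_0$. Then $Y\ge Y^0$ on intervals where $\lambda_c\ge\lambda_0$, and $Y\le Y^0$ on intervals where $\lambda_c\le\lambda_0$.

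We use four standard facts. First, by considering the last lost arrival and the last unused completion,

$$\min\Big\{q(s)+Y(s,t),\,B+\inf_{s\le r\le t}Y(r,t)\Big\}\le q(t)\le\max\Big\{q(s)+Y(s,t),\,\sup_{s\le r\le t}Y(r,t)\Big\}. \tag{A.1}$$

Second, let $W$ be the process with increments $Y(s,t)-\int_s^t(\lambda_c-\lambda_0)$. The Poisson equation for $X$ writes $W$ as a bounded term plus a martingale. This martingale has bounded jumps, and its predictable variation grows at a rate between $\mu$ and $C$. A martingale started at zero, with jumps at most $b$ and predictable variation at most $v$, reaches $z>0$ with probability at most $\exp(-z^2/(2v+2bz))$ [12]. Hence

$$P\big(\operatorname{osc}_{[s,s+t]}W\ge z\mid\mathcal F_s\big)\le Ce^{-cz^2/(t+z)}. \tag{A.2}$$

The same bound holds for the centered arrival and service counts separately.

Third, by the martingale invariance principle [5, Theorem 7.1.4], $N^{-1}Y^0(s,s+N^2\,\cdot)$ converges, from any state of $X$, to a nondegenerate driftless Brownian motion. It therefore follows any fixed piecewise linear path from zero, to within any fixed tolerance, with probability at least $c$.

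Fourth, suppose that the rate on $[s,s+t]$ is known at time $s$, and that $t\ge1$. The number of potential completions is then Poisson with mean $\mu t$, independently of $\mathcal F_s$ and of the arrivals. Conditioning on the arrivals gives, for every integer $z$,

$$P(Y(s,s+t)=z\mid\mathcal F_s)\le Ct^{-1/2}. \tag{A.3}$$

If that rate is $\lambda_0$, then also

$$c_R\,t^{-1/2}I\{|z|\le R\sqrt t\}\le P(Y(s,s+t)=z\mid\mathcal F_s)\le Ct^{-1/2}e^{-cz^2/(t+|z|)} \tag{A.4}$$

for every fixed $R$. Both bounds follow from Stirling's formula for the Poisson probabilities. For the upper bound, distinguish whether the arrival count is within $|z|/2$ of $\mu t$. For the lower bound, use that it is within $C\sqrt t$ of $\mu t$ with probability at least $1/2$. These facts remain valid when $s$ is a stopping time.

**Proof of Proposition 3.1** (i) Suppose the rate is at least $\lambda_0$. With probability at least $c$, over a time $N^2$ the process $Y^0$ gains $2B$ and never drops $\alpha B/2$ below its running maximum. By (A.1) the queue then ends at or above $B-\alpha B/2\ge N+\alpha B/2$, whatever its initial state. For a rate below $\lambda_0$ use the mirror image of this event.

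(ii) Put $\ell=N^{4/3}$ and let $t\ge\ell$. The rate on $[t-\ell,t]$ is known at time $t-\ell$. Consider the event that $q$ avoids $\{0,B\}$ on this interval and $|q(t)-N|\le\delta Q$. By (A.3), it has probability at most $1/3$ for a small fixed $\delta$. So either $P(|q(t)-N|>\delta Q)\ge1/3$, or with probability at least $1/3$ the queue visits $\{0,B\}$ and returns to within $\delta Q$ of $N$.

Except with negligible probability, no subinterval of length $cN$ contains $\alpha B/2$ jumps. Such a return therefore spends time at least $cN$ at distance at least $\alpha B/2$ from $N$. In both cases

$$E|q(t)-N|+\frac1\ell\int_{t-\ell}^tE|q(s)-N|\,ds\ge cN^{2/3}.$$

Averaging over $t$ proves the claim. $\square$

We now turn to the policy (2.3). Put

$$M=\lceil D/T\rceil,\qquad \phi=M-D/T\in[1/4,3/4],\qquad L=N^{1/3},\qquad H=\lfloor N^{1/3+\epsilon/2}\rfloor .$$

Then $M>10H$ and $HN^{-0.45}\to0$.

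Let $t_n=nT+D$, and call $[t_n,t_{n+1})$ *slot $n$*. According to its rate it is a flush, fill or hold slot. It contains one sampling instant, $t_n+\phi T$. The sample $y_n$ taken there determines the type of slot $n+M$. In particular, slot $n+M$ is a flush slot exactly when $y_n$ lies in

$$\mathcal K\triangleq\{0,\dots,K\}\cup\{N+Q\}.$$

Write $\mathcal G_n=\mathcal F_{t_n}$. We shall use repeatedly that the types of slots $n,\dots,n+M-1$ are $\mathcal G_n$-measurable.

These $M$ types, together with $q(t_n)$ and $X(t_n)$, form a finite Markov chain. From any initial condition, the Cesàro averages of its laws converge to a stationary law. It is thus enough to bound the cost of an arbitrary stationary version, which we index by all integers.

**Lemma A.1** *We have $K=O(\log N)$, and $p\triangleq\pi(q>K)$ satisfies $cN^{-1/3}\le p\le N^{-1/3}$. Moreover:*

*(i) if slot $n$ is a flush slot, then $p/2\le P(y_n\notin\mathcal K\mid\mathcal G_n)\le2p$;*

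*(ii) otherwise, $P(y_n\in\mathcal K\mid\mathcal G_n)\le N^{-0.45}$.*

**Proof** Under the constant rate $\lambda_{\min}$ the drift is negative. By (A.1) the stationary queue length is at most $\sup_{r\ge0}Y(-r,0)$. Summing (A.2) over unit ranges of $r$ gives $\pi(q>k)\le Ce^{-ck}$, so $K=O(\log N)$. Balance of level crossings gives $\mu\,\pi(q=K+1)\ge\lambda_{\min}\pi(q=K)$. By the minimality of $K$,

$$N^{-1/3}<\pi(q\ge K)\le(1+\mu/\lambda_{\min})\,p .$$

(i) At time $t_n$ start a stationary copy of the system with rate $\lambda_{\min}$. The two modulating chains can be coupled within time $\sqrt N$, except with negligible probability. From then on, drive both queues by the same input. They coincide once a queue started at $B$ with this input has emptied. Since $(\lambda_0-\lambda_{\min})T/4\ge2B$, this happens before the sample is taken, again except with negligible probability. So the conditional law of $y_n$ is within negligible total variation distance of $\pi$. As $\pi(q=N+Q)$ is negligible, (i) follows.

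(ii) Let $s$ be the sampling instant and $\tau=\delta N$. Choose $\delta$ so small that $\tau\le T/4$ and that, except with negligible probability, there are fewer than $\alpha B/2$ jumps in $[s-\tau,s]$. On that event, $y_n=N+Q$ implies that neither boundary was visited in this interval. By (A.3), $P(y_n=N+Q\mid\mathcal G_n)\le CN^{-1/2}$.

On the same event, $y_n\le K$ implies that no arrival was lost in $[s-\tau,s]$. Hence $Y^0(s-r,s)\le Y(s-r,s)\le K$ for all $r\le\tau$. At the cost of a constant factor in probability, we may take $X(s-\tau)$ stationary. Then $r\mapsto Y^0(s-r,s)$ is an input process of the same kind for the reversed chain. It is within a constant $C_1$ of a martingale started at zero, with bounded jumps and variation rate at least $\mu$.

Stop this martingale on leaving $[-\sqrt\tau,K+C_1]$. By optional stopping, it leaves downwards with probability at most $C(K+1)/\sqrt\tau$, and the mean exit time is at most $C(K+1)\sqrt\tau$. It therefore stays at or below $K+C_1$ up to time $\tau$ with probability at most $C(K+1)/\sqrt\tau$. Since $K=O(\log N)$, (ii) follows. $\square$

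Call the slots $m,\dots,m+j$ a *stretch* if slot $m$ is a flush slot and the others are not. The stretch is *regular* if slot $m+1$ (when present) is a fill slot and all later ones are hold slots.

**Lemma A.2** *Let $1\le j\le3H$. On the $\mathcal G_m$-measurable event that $m,\dots,m+j$ is a regular stretch, the following hold conditionally on $\mathcal G_m$.*

*(i) $P(y_{m+j}\in\mathcal K)\le C/Q$.*

*(ii) If $j\ge2$, the supremum of $|q(t)-N|$ over slot $m+j$ has mean at most $C\sqrt{jN}$.*

*(iii) If $w$ is an integer with $L\le w\le j/2$, then with probability at least $c\sqrt{w/N}$ we have $y_{m+i}=N+Q$ for some $w<i\le2w$.*

**Proof** Let $\eta$ be the oscillation of $W$ over the stretch. The drift adds up to at most $-8B$ over a flush slot, to $N$ over a fill slot, and to zero over a hold slot. Thus (A.1) gives

$$q(t_{m+1})\le\eta,\qquad |y_{m+1}-\phi N|\le2\eta,\qquad |q(t)-N|\le2\eta\quad(t_{m+2}\le t\le t_{m+j+1}).$$

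By (A.2), $E\eta\le C\sqrt{jN}$, which proves (ii). Also $\eta\le N^{3/4}$ except with negligible probability, which proves (i) for $j=1$.

Let $2\le i\le j$. Except with negligible probability, the queue stays in $(K,B)$ during the hold slots. The displayed bounds, applied to the first two slots only, show that $|q(t_{m+2})-N|\le Q/2$ with the same exception. Up to a negligible event, then, each of $y_{m+i}\in\mathcal K$ and $y_{m+i}=N+Q$ is equivalent to

$$Y(t_{m+2},t_{m+2}+t)=z,\qquad\text{where } t=(i-2+\phi)T,\quad z=N+Q-q(t_{m+2})\in[Q/2,3Q/2].$$

Here $t$ is of order $iN$, and $t\ge Q$. The upper bound in (A.4) is at most $Ct^{-1/2}e^{-cQ^2/t}\le C/Q$. This proves (i).

For $i\ge L$, the lower bound in (A.4) gives $P(y_{m+i}=N+Q)\ge c/\sqrt{iN}$. Let $Z$ count the indices $i\in(w,2w]$ with $y_{m+i}=N+Q$. Then $EZ\ge c\sqrt{w/N}$. Applying Lemma A.1(ii) to the slots after the first such index gives $EZ\le(1+wN^{-0.45})P(Z\ge1)$. This proves (iii). $\square$

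The next lemma shows that all errors in a stretch are repaired once its pattern of flushes has been copied twice.

**Lemma A.3** *Let $j\le3H$. Conditionally on $\mathcal G_m$, the following event is negligible: the slots $m+kM,\dots,m+j+kM$ form a stretch for each $k=0,1,2$, and the third stretch is not regular.*

**Proof** We may assume that $j\ge1$ and that $W$ oscillates by at most $\eta=N^{3/4}$ over each of the first two stretches. In each of them the flush leaves at most $\eta$ packets. The next sample is then at most $3N/4+2\eta<7N/8$, whether it is taken in a fill slot or a hold slot. So slots $m+1+M$ and $m+1+2M$ are not hold slots. As they are not flush slots, they are fill slots.

By (A.1), after the fill in slot $m+1+M$ the queue stays at or above $N-\eta>7N/8$ until the second stretch ends. Hence slots $m+2+2M,\dots,m+j+2M$ are not fill slots. They are therefore hold slots. $\square$

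We also need to know that flushes reappear when there is none to copy.

**Lemma A.4** *Let $k=\max\{M,3N+1\}$ and*

$$S=[0,3N]\cup[k,k+3N]\cup[k+M,k+M+3N].$$

*Conditionally on $\mathcal G_m$, the set $m+S$ contains a flush slot with probability at least $cN^{-1/2}$.*

**Proof** Take $m=0$ and put $d=\alpha B/4$, so that $B-2d>N+Q$. Call a block of slots *rising* if $Y^0$ gains at least $2B$ over its first $N$ slots and never drops more than $d$ below its running maximum within the block. Let $\mathcal E$ be the event that the blocks $[0,3N]$ and $[k,k+2N)$ are rising and that $Y^0$ loses at least $2B$ over the block $[k+2N,k+3N)$. These blocks are disjoint and last a time of order $N^2$. The invariance principle, applied to each in turn, gives $P(\mathcal E\mid\mathcal G_0)\ge c$.

Let $\theta$ be the first time from $t_{k+2N}$ onwards at which $q=N+Q$. Let $G\in\mathcal F_\theta$ be the event that $\theta<t_{k+3N}$ and that the slot containing $\theta$ and its successor are hold slots. We claim that $G$ occurs if $\mathcal E$ occurs and $S$ contains no flush slot.

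In that case (A.1) gives $q\ge B-d$ throughout the slots $N,\dots,3N$ and $k+N,\dots,k+2N-1$. If $k=3N+1$, it also gives $q\ge B-2d$ in the slots between these two ranges. Consider a slot $n\in[k+2N,k+3N]$ with $t_{n-1}\le\theta$. If $k=M$, then $n-M\in[2N,3N]$. Otherwise $k=3N+1$, we have $n-M>2N$, and the sample $y_{n-M}$ precedes $\theta$. In both cases $y_{n-M}>N+Q$, so slot $n$ is a hold slot. The queue moves in unit steps, so the loss of $2B$ forces $\theta<t_{k+3N}$. This proves the claim.

Thus, with probability at least $c$, either $S$ contains a flush slot or $G$ occurs. On $G$, the first sample after $\theta$ equals $N+Q$ with conditional probability at least $cN^{-1/2}$. This follows from (A.4) with $z=0$, since a boundary visit within time $T$ is negligible. (If less than one time unit remains, use the probability of no jump.) Such a sample produces a flush slot in $[k+M,k+M+3N]$. $\square$

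Define the *age* $A_n\in\{0,1,\dots,\infty\}$ as the least $j\ge0$ such that slot $n-j$ is a flush slot.

**Lemma A.5** *We have $E[A_0;\,A_0\le H]\le CL$ and $P(A_0>H)\le CN^{-7}$.*

**Proof** Call a set of slots *clear* if it contains no flush slot. Let $u(x)=P(A_0\ge x)$ be the probability that $x$ consecutive slots are clear, and let $g(x)=u(x)-u(x+1)=P(A_0=x)$. By stationarity, $g(x)$ is the probability that a given slot is a flush slot and the next $x$ slots are clear. The same holds with the previous $x$ slots. Hence $g$ is nonincreasing and $g(x)\le1/x$.

Let $I_x=\{0,\dots,x-1\}$. Stationarity gives the balance relation

$$\Phi(x)\triangleq P(I_x\text{ clear},\ I_x+M\text{ not clear})=P(I_x\text{ not clear},\ I_x+M\text{ clear}).$$

We bound the last expression from above and the middle one from below.

*Upper bound.* Let $60\le x\le M$. If $I_x$ contains $k$ flush slots, then by Lemma A.1(i) the set $I_x+M$ is clear with conditional probability at most $(2p)^k$. If $1\le k\le30$, one of these flush slots is preceded or followed by at least $(x-30)/31\ge x/62$ clear slots. Therefore

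$$\Phi(x)\le4p\,x\,g(\lceil x/62\rceil)+(2p)^{31}\qquad(60\le x\le M). \tag{A.5}$$

If $x>M$, considering the first flush slot after $I_x$ gives instead

$$\Phi(x)\le Mg(x)\le x\,g(x). \tag{A.6}$$

*Lower bound.* Let $w$ be an integer in $[L,H]$. Put $n=2w-1$, fix $j\in[2w,3w)$, and let $m=n-j$. The event $\{A_n=j\}$ belongs to $\mathcal G_m$. On this event, $m,\dots,n$ is a stretch whose slots after the first include $I_{2w}$.

By Lemma A.1, its translates by $M$ and $2M$ are also stretches with conditional probability at least $1-4p-6HN^{-0.45}$. By Lemma A.3, the translate by $2M$ is a regular stretch with conditional probability at least $1/2$. Lemma A.2(iii) then yields, with probability at least $c\sqrt{w/N}$, a sample $y_{m+i+2M}=N+Q$ with $w<i\le2w$. For these $i$ we have $m+i\in I_{2w}$. So $I_{2w}+2M$ is clear and $I_{2w}+3M$ is not. Summing over $j$ gives

$$\Phi(2w)\ge c\,w^{3/2}N^{-1/2}g(3w). \tag{A.7}$$

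*Ages up to $H$.* Since $p\sqrt N\le\sqrt L$ and $w^{3/2}\ge\sqrt N$, (A.5) and (A.7) give

$$g(3w)\le C(L/w)^{1/2}g(\lceil w/31\rceil)+CN^{-10}.$$

It follows that for all integers $1\le x\le H$,

$$g(x)\le C(L/x)^{1/2}g(\lceil x/100\rceil)+CN^{-10}.$$

For $x>4L$, take $w=\lfloor x/3\rfloor$; for $x\le4L$, use the monotonicity of $g$. Iterating $r$ times and then using $g(y)\le1/y$, we obtain

$$g(x)\le C_r\,x^{-1}(L/x)^{r/2}+C_rN^{-10}\qquad(L\le x\le H).$$

With $r=\lceil40/\epsilon\rceil$, this gives $\sum_{x\le H}xg(x)\le CL$ and $g(H)\le CN^{-10}$.

*Larger ages.* By (A.5) or (A.6) and the monotonicity of $g$, we now have $\Phi(4N)\le CN^{-9}$. Apply Lemma A.4 with $m=M\lceil4N/M\rceil$. The event that $I_{4N}$ is clear belongs to $\mathcal G_m$.

The set $m+S$ is covered by the translates $I_{4N}+iM$, $0\le i\le20N$. Indeed, if $M>3N$, each of its three parts lies in one translate. If $M\le3N$, then $m+S\subset[0,17N]$ and consecutive translates overlap. When $I_{4N}$ is clear and $m+S$ is not, some clear translate is followed by one that is not clear. Hence

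$$cN^{-1/2}u(4N)\le20N\,\Phi(4N).$$

Finally, $u(H)\le4Ng(H)+u(4N)\le CN^{-7}$. $\square$

Call slot $n$ *regular* if $A_n\le H$ and the stretch $n-A_n,\dots,n$ is regular. Let $\beta$ be the probability that a slot is not regular, and $\rho$ the probability that it is a flush slot.

**Lemma A.6** *We have $\beta\le CN^{-1/3}$ and $\rho\le CN^{-1/3}$.*

**Proof** Let $U_n$ be the event that $A_n\le H$ and the translate by $M$ of the stretch $n-A_n,\dots,n$ is not a stretch. This means that the sample in its flush slot is outside $\mathcal K$, or that one of its other samples is in $\mathcal K$.

On $\{A_n=j\}$ with $j\le H$, condition on $\mathcal G_{n-j}$, which determines all types in the stretch. Apply Lemma A.1(i) to the flush slot. To the other slots apply Lemma A.2(i) if the stretch is regular, and Lemma A.1(ii) if it is not. With Lemma A.5 this gives

$$P(U_n)\le2p+\frac CQ\,E[A_0;\,A_0\le H]+\beta HN^{-0.45}\le CN^{-1/3}+\beta HN^{-0.45}.$$

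Suppose that $A_{n-2M}\le H$ and that neither $U_{n-2M}$ nor $U_{n-M}$ occurs. By Lemma A.3, summed over the possible ages, slot $n$ is then regular except with negligible probability. Therefore

$$\beta\le CN^{-1/3}+2HN^{-0.45}\beta .$$

Since $HN^{-0.45}\to0$, the first bound follows.

By stationarity,

$$P(\text{slot }0\text{ flush, slot }M\text{ not})=P(\text{slot }0\text{ not flush, slot }M\text{ flush}).$$

The left side is at least $p\rho/2$ by Lemma A.1(i). By Lemmas A.2(i) and A.1(ii), the right side is at most $C/Q+\beta N^{-0.45}\le CN^{-2/3}$. As $p\ge cN^{-1/3}$, the second bound follows. $\square$

We can now prove the main result.

**Proof of Theorem 2.1** In the stationary version, $J$ is at most the expected supremum of $|q(t)-N|$ over slot $0$. With probability at most $\beta+2\rho$, this slot is not regular or has age at most one. In that case we bound the supremum by $B$. Otherwise Lemma A.2(ii) applies. By the Cauchy–Schwarz inequality and Lemmas A.5 and A.6,

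$$J\le B(\beta+2\rho)+C\sqrt N\,E\big[\sqrt{A_0};\,A_0\le H\big]\le CN^{2/3}+C\sqrt{NL}\le CN^{2/3}.\qquad\square$$
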